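# Exact Tensor Shape Checking for Higher-Order Programs of Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradual shape checkers infer tensor shapes in a best-effort manner and leave the rest to annotations and run-time assertions. We determine when this compromise can be avoided, for simply-typed programs whose tensors have bounded rank and whose control flow does not depend on computed sizes. Sizes may be computed by affine arithmetic, NumPy-style broadcasting, and products of bounded degree, as in flatten and reshape.

Suppose that each recursive function either maps data to a first-order function or to data, or maps first-order functions and data to data. We prove that unrolling the program to a computable depth then reveals a shape error whenever one exists, for all input sizes at once. Hence the weakest shape precondition is quantifier-free and can be inferred without annotations. Two converses show that the result is sharp. Recursion at any other simple type makes shape checking undecidable. Among Presburger-definable size operations, we characterize those that keep it decidable: broadcasting is one of them, whereas division by a stride is not.

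## 1 Introduction

**Best-Effort Shape Checking and Its Limits.** A shape mismatch may stop a deep learning program long after training has begun, so one would like to know in advance which input sizes are safe. Hattori, Kobayashi and Sato [8] address this with refinement types. Since inference is undecidable in general, their tool GraTen infers what it can and inserts assertions for the remainder. Their experiments identify three constructs on which inference loses precision: branches, recursive functions, and higher-order shape-polymorphic arguments. They also point to the non-linear arithmetic of reshape as an obstacle.

It is natural to ask which of these losses are unavoidable. We show that all four difficulties can be handled exactly and simultaneously for a large class of programs, and we locate the boundary of that class.

**Overview of Our Results.** Throughout, ranks are bounded. A program may branch on ranks, on Booleans, or nondeterministically, but not on computed sizes. Nondeterminism models both tests on tensor contents and the choice of a network's depth. A *layer* is a function from tensors to tensors.

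```
let rec tower () =                      (* returns a layer *)
  if * then (fun x -> x)
  else let f = tower () in fun x -> cat (f x) (f x)
let rec run (f, x, y) =                 (* takes a layer *)
  if * then f x + f y                   (* + broadcasts *)
  else run ((fun z -> f (f z)), x, y)
let model a b = run (tower (), zeros [a], zeros [b])
```

**Fig. 1.** A program with a producer and a consumer of layers.

*Exact Inference.* In Figure 1, `tower` is a *producer* and `run` is a *consumer*. The layers multiply the length of a vector by arbitrary powers of two. Thus `model` is safe exactly when $2^ja$ and $2^jb$ are broadcastable for every $j\ge0$. The shallowest run only requires $a=b\lor a=1\lor b=1$, while the weakest precondition is $a=b$.

We compute such a precondition for every program whose recursive functions are producers or consumers, provided that its size operations are *tame* and its products are *graded* (Section 2). Producers and consumers may be mutually recursive, and non-recursive functions may have any type. The precondition serves as a single entry assertion, which fails if and only if some run would fail.

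Two obstacles arise. First, each broadcast is a three-way case distinction, so deep layers seem to need ever larger descriptions. We show that the number of cases along a run can be bounded independently of its length. Second, a layer may make choices both when it is built and whenever it is called, so it is not described by a fixed number of coefficients. We describe it by a tree of bounded height and use a basis theorem for polynomial constraints on such trees.

*The Boundary.* Allowing recursion at any one further type, such as layer → layer, makes safety undecidable, even for affine arithmetic. Allowing a Presburger-definable operation that is not glued from integer affine maps has the same effect.

The contributions are (i) a compactness theorem for shape constraints on unknown first-order functions (Section 3); (ii) exact inference for graded producer–consumer programs over tame operations (Section 4); and (iii) complete classifications of the recursion types and of the Presburger-definable operations for which checking in this model is decidable (Section 5). The lemmas are proved in Appendix A.

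## 2 A Language of Shape Computations

### 2.1 Size Operations

A *size operation* is a partial function $f:\mathbb Z^n\rightharpoonup\mathbb Z$. Applying it outside its domain is a shape error.

A *case* $G\triangleright H$ consists of an integer polynomial $H$ and a guard $G$. The guard is a finite conjunction of equations $g=0$ and congruences $g\equiv0\pmod\mu$, where the $g$ are integer polynomials. A finite list of cases *describes* $f$ if

- $f(\tilde n)$ is defined exactly when some guard holds at $\tilde n$, and
- $f(\tilde n)=H(\tilde n)$ for **every** case $G\triangleright H$ whose guard holds at $\tilde n$.

We use the same notion for vector-valued functions. An operation is *tame* if it has such a description, which we take to be given with it. It is *affinely tame* if it has a description whose polynomials all have degree at most one. Finitely many descriptions can be rescaled to share one modulus $\mu\ge1$.

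The operations $+$, $-$ and $\times$ are tame. So are the equality check and the broadcast of two sizes:

$$
\mathsf{check}(a,b):\quad a=0\triangleright b,
\qquad\qquad
\mathsf{bc}(a,b):\quad a=b\triangleright a,\quad a=1\triangleright b,\quad b=1\triangleright a .
$$

A *library* is a finite set of size operations that contains $+$, $-$ and $\mathsf{check}$. It is tame if all its operations are.

### 2.2 Programs

The only base type is $\mathsf T$. Its values are *records* $\langle q;n_1,\dots,n_k\rangle$, with a tag $q$ from a finite set $Q$ and $k$ integer fields. Each program chooses its own $Q$ and $k$. A record represents a tuple of shapes, integers and Booleans, with the ranks and Booleans stored in the tag. A program also has integer *parameters* $\tilde p$, such as input sizes.

$$
\begin{aligned}
\tau&::=\mathsf T\mid(\tau_1,\dots,\tau_n)\to\tau\qquad(n\ge1)\\
e&::=n\mid p\mid v.i\mid f(e_1,\dots,e_n)\\
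v&::=x\mid\langle q;\tilde n\rangle\mid F\mid\lambda\tilde x.M\\
M&::=v\mid\langle q;e_1,\dots,e_k\rangle\mid v(\tilde v)\mid\mathsf{let}\ x=M_1\ \mathsf{in}\ M_2\\
&\qquad\mid M_1\oplus M_2\mid\mathsf{case}\ v\ \mathsf{of}\ (M_q)_{q\in Q}\mid\mathsf{stop}
\end{aligned}
$$

Terms are simply typed. Evaluation is call-by-value, in contexts $E::=[\,]\mid\mathsf{let}\ x=E\ \mathsf{in}\ M$, and nested applications abbreviate let-expressions. The operator $\oplus$ is nondeterministic choice, and $\mathsf{case}$ branches on a tag. The term $\mathsf{stop}$ has every type and ends the run without an error. A record expression reduces to a record, or to $\mathsf{error}$ if one of its operations is undefined.

A *program* $\mathcal P$ consists of equations $F=\lambda\tilde x.M_F$ for its *recursive functions*, and a main term. The equations have no free variables, so local recursive functions must be lambda-lifted. For fixed parameter values, a closed term or program *fails* if some run reaches $\mathsf{error}$. Otherwise it is *safe*.

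Let $\bot=\lambda\tilde x.\mathsf{stop}$. Define $F^0=\bot$ and $F^{j+1}=[\tilde F^j/\tilde F](\lambda\tilde x.M_F)$. The *$j$-th unrolling* $\mathcal P^j$ is the main term with $\tilde F^j$ in place of $\tilde F$. A failing run makes finitely many calls, so $\mathcal P$ fails if and only if some $\mathcal P^j$ fails.

### 2.3 Graded Programs, Producers and Consumers

Fix a tame library, and give each field $i$ a weight $w_i\ge1$. Put $\deg n=\deg p=0$ and $\deg(v.i)=w_i$. Let $\deg f(e_1,\dots,e_n)$ be the largest degree of a result polynomial of $f$ when its $i$-th variable counts with degree $\deg e_i$. A term or program is *graded* if $\deg e_i\le w_i$ in each of its record expressions $\langle q;\tilde e\rangle$.

For example, flatten may store the product of three fields of weight 1 in a field of weight 3. Multiplication by parameters is unrestricted, and so is the polynomial tested by $\mathsf{check}$. Over an affinely tame library, every program is graded with all weights 1. Graded programs express the shape equalities of matrix multiplication, transposition, concatenation, padding, broadcasting, flatten, and reshape to an explicit target.

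The *first-order* types are $\phi::=\mathsf T\mid(\mathsf T,\dots,\mathsf T)\to\phi$. We distinguish two families of function types:

$$
\textit{producer types }\ (\mathsf T,\dots,\mathsf T)\to\phi,
\qquad\qquad
\textit{consumer types }\ (\phi_1,\dots,\phi_n)\to\mathsf T .
$$

In a *producer–consumer program*, every recursive function has a type in one of these families. A main term may have free variables of first-order function types, called *imports*. They stand for layers defined elsewhere.

## 3 Compactness of Shape Constraints

In Sections 3 and 4 we fix a *signature*. It consists of a tame library, tags, fields, weights, parameters, and a number $D\ge\max_i w_i$. All terms are graded, and all their size subexpressions have degree at most $D$. Every graded program has such a signature. Terms and values are recursion-free unless we speak of a program.

**Paths and Traces.** Control never inspects a size, so a term can be reduced with symbolic names in place of integers. A record expression $\langle q;\tilde e\rangle$ then reduces to $\langle q;\tilde y\rangle$ for fresh names $\tilde y$, and the assignment $\tilde y:=\tilde e$ is logged. A *path* is a finite symbolic reduction sequence, not necessarily maximal. Its *trace* is the list of logged assignments.

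A closed term fails exactly when the trace of one of its paths is undefined. Each term has finitely many paths, by strong normalization and finite branching. The next lemma is what makes broadcasting tractable.

**Lemma 1 (Bounded Descriptions).** *For every $n$ one can compute $b$ with the following property. Fix any parameter values, any trace whose inputs are the fields of at most $n$ records, and any input, constant or computed record. The partial function that runs the trace and returns the fields of that record is described by at most $b$ cases. Each guard has at most $b$ conjuncts, and all polynomials have degree at most $b$.*

**Tables.** Fix variables $\tilde z$ of first-order function types. For parameter values $\tilde p$ and closed values $\tilde v$ of these types, we define a tree $\mathrm{tab}(\tilde p,\tilde v)$. Its root has one child for each $v_i$, which *holds* $v_i$.

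Suppose that a node holds a function $u$. For each tuple of tags $\tilde q$, apply $u$ to records with these tags and fresh input names. The node has one child for each path of this application. The *outcome* of the child is

- $q$, if the path ends in a record with tag $q$;
- $\mathsf{fun}$, if it ends in a function value, which the child then holds;
- $\mathsf{cut}$, otherwise.

Such a child $\nu$ denotes a partial function $[\nu]$ of all the input names on its branch. This function runs the concatenated traces of the branch. It returns the fields of the final record if the outcome is a tag, and zero otherwise.

By Lemma 1, $[\nu]$ has a description of bounded size. Pad it to a fixed format, using trivial conjuncts and cases with guard $1=0$. Its coefficients form a vector $\mathrm{code}(\nu)\in\mathbb Z^\ell$, where $\ell$ depends only on the signature and the types of $\tilde z$. The root has code $\tilde p$, padded with zeros, and its children have code $0$.

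The *label* of a node consists of its code modulo $\mu$, together with the index $i$ for a child of the root, or with $\tilde q$ and the outcome for a deeper node. There are finitely many labels, and the height of a table is bounded by the types.

**Tests.** A *pattern* $t$ is a finite tree with the same set of labels and the same height bound. Each node carries $\ell$ variables, and $\mathbb Q[t]$ is the polynomial ring in all of them. A *homomorphism* preserves the root, the child relation and labels. It need not be injective.

A *test* is a pair $(t,f)$ with $f\in\mathbb Q[t]$. A table *satisfies* it if, for every homomorphism $h$ from $t$ to the table, $f$ vanishes when the variables of each node $\nu$ are set to $\mathrm{code}(h\nu)$.

**Lemma 2 (Exact Constraints).** *For a term $M$ with free variables among $\tilde z$, one can compute a finite set of tests $\Gamma(M)$ such that, for all $\tilde p$ and closed $\tilde v$, the term $[\tilde v/\tilde z]M$ is safe if and only if $\mathrm{tab}(\tilde p,\tilde v)$ satisfies $\Gamma(M)$.*

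A homomorphism $h:t'\to t$ of patterns acts on polynomials by renaming variables. We say that $(t,f)$ is *derivable* from a finite set of tests $\Gamma$ if $f$ belongs to the ideal

$$
\big\langle\,h(f')\ \big|\ (t',f')\in\Gamma,\ h:t'\to t\,\big\rangle\subseteq\mathbb Q[t].
$$

This ideal has finitely many explicit generators, so derivability is decidable by Gröbner bases. Since homomorphisms compose, a table that satisfies $\Gamma$ satisfies every test derivable from $\Gamma$.

**Lemma 3 (Basis Property).** *Every infinite sequence of tests has a member that is derivable from its predecessors.*

Let $M_0,M_1,\dots$ be terms with free variables among $\tilde z$. Call $N$ *stable* if every test in $\Gamma(M_{N+1})$ is derivable from $\Gamma(M_0)\cup\dots\cup\Gamma(M_N)$.

**Theorem 1 (Compactness).** *For every such sequence over a fixed signature, all but finitely many $N$ are stable, and stability of $N$ can be decided from $M_0,\dots,M_{N+1}$. If $N$ is stable, then for all $\tilde p$ and closed $\tilde v$,*

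$$
[\tilde v/\tilde z]M_0,\dots,[\tilde v/\tilde z]M_N\ \text{are safe}\quad\Longrightarrow\quad[\tilde v/\tilde z]M_{N+1}\ \text{is safe}.
$$

*Proof.* Suppose that infinitely many $N$ are unstable. For each, choose a test of $\Gamma(M_{N+1})$ that witnesses this. No chosen test is derivable from those chosen earlier, contradicting Lemma 3. The other claims follow from Lemma 2 and the two properties of derivability noted above. ∎

## 4 Exact Shape Inference

Applying Theorem 1 to $\mathcal P^0,\mathcal P^1,\dots$ shows that, whatever the types, some unrolling of a graded program is exact. It does not tell us which one, since a stable index may be followed by an unstable one. For producers and consumers, we choose the sequences so that a single stable index supports an induction.

Fix parameter values. For closed function values of the same type, write $u\preceq u'$ if, for every term $M$ with sole free variable $z$, failure of $[u/z]M$ implies failure of $[u'/z]M$. This is a preorder, which we extend to tuples componentwise. By definition it is *compatible*: $u\preceq u'$ implies $[u/z]v\preceq[u'/z]v$.

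**Lemma 4 (Context Lemma).** *Suppose that failure of $E[u(\tilde v)]$ implies failure of $E[u'(\tilde v)]$ for all closed $E$ and $\tilde v$. Then $u\preceq u'$.*

In particular $\bot\preceq u$ for every $u$, so all the iterations from $\bot$ below are increasing.

**Theorem 2 (Exact Unrolling).** *Given a graded producer–consumer program $\mathcal P$ over a tame library, one can compute $K$ such that $\mathcal P$ is safe if and only if $\mathcal P^K$ is safe. The same $K$ works for all parameter values, and for all instantiations of the imports by closed recursion-free values over the same signature.*

*Proof.* Partition the recursive functions into producers $\tilde P$ and consumers $\tilde C$. Write $\mathrm{rhs}_P(\tilde u,\tilde w)$ for the tuple of right-hand sides of the producers, with $\tilde u$ substituted for $\tilde P$ and $\tilde w$ for $\tilde C$. Define $\mathrm{rhs}_C(\tilde u,\tilde w)$ and $\mathrm{main}(\tilde u,\tilde w)$ likewise. Let $\tilde y$ be variables of the types of $\tilde P$. These types are first-order.

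*Step 1: consumers stabilize, whatever the producers are.* Define

$$
\tilde C_0(\tilde y)=\tilde\bot,\qquad\tilde C_{n+1}(\tilde y)=\mathrm{rhs}_C(\tilde y,\tilde C_n(\tilde y)).
$$

For each consumer $C$, consider the sequence

$$
M_n\;=\;\mathsf{let}\ x=C_n(\tilde y)(a_1,\dots,a_m)\ \mathsf{in}\ z(x).
$$

Here $z:\mathsf T\to\mathsf T$ is fresh. If the $i$-th argument of $C$ is a function, then $a_i$ is a fresh variable $z_i$. If it is a record, then $a_i$ is the call of a fresh $z_i:\mathsf T\to\mathsf T$ on a constant record. All free variables have first-order function types. By Theorem 1, a search finds an $N$ that is stable for the sequences of all consumers.

Take closed $\tilde u$, arguments $\tilde v$, and a context $E$. Substitute $\tilde u$ for $\tilde y$, substitute $v_i$ or $\lambda\_.v_i$ for $z_i$, and substitute $\lambda x.\,\mathsf{let}\ \_=E[x]\ \mathsf{in}\ \mathsf{stop}$ for $z$. This instance of $M_n$ fails exactly when $E[C_n(\tilde u)(\tilde v)]$ does.

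If the instance fails for $n=N+1$, then by stability it fails for some $n\le N$. By monotonicity it then fails for $n=N$. Lemma 4 gives

$$
\tilde C_{N+1}(\tilde u)\preceq\tilde C_N(\tilde u)\qquad\text{for all closed }\tilde u.\tag{1}
$$

*Step 2: producers stabilize as seen by the main term.* Put $B(\tilde y)=\mathrm{rhs}_P(\tilde y,\tilde C_N(\tilde y))$, and consider

$$
M'_n=\mathrm{main}\big(B^n(\tilde y),\ \tilde C_N(B^n(\tilde y))\big).
$$

Its free variables are $\tilde y$ and the imports. Search for a stable index $N'$.

Now instantiate the imports, and put $U_j=B^j(\tilde\bot)$ and $A_j=\mathrm{main}(U_j,\tilde C_N(U_j))$. Substituting $U_j$ for $\tilde y$ turns $M'_n$ into $A_{j+n}$. Hence, for every $j$, safety of $A_j,\dots,A_{j+N'}$ implies safety of $A_{j+N'+1}$. By induction,

$$
A_0,\dots,A_{N'}\ \text{are safe}\quad\Longrightarrow\quad\text{every }A_j\ \text{is safe}.\tag{2}
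$$

*Step 3: comparison with ordinary unrolling.* We first show

$$
\tilde P^j\preceq U_j\quad\text{and}\quad\tilde C^j\preceq\tilde C_N(U_j).\tag{3}
$$

This is clear for $j=0$. If it holds for $j$, compatibility gives $\tilde P^{j+1}\preceq B(U_j)=U_{j+1}$. Together with (1), it also gives

$$
\tilde C^{j+1}\preceq\tilde C_{N+1}(U_j)\preceq\tilde C_N(U_j)\preceq\tilde C_N(U_{j+1}).
$$

In the other direction, suppose $U_j\preceq\tilde P^a$. Induction on $n$ gives $\tilde C_n(U_j)\preceq\tilde C^{a+n}$, and therefore $U_{j+1}\preceq\tilde P^{a+N+1}$. Consequently,

$$
U_j\preceq\tilde P^{j(N+1)}\quad\text{and}\quad\tilde C_N(U_j)\preceq\tilde C^{j(N+1)+N}.\tag{4}
$$

Let $K=(N+1)(N'+1)$. If $\mathcal P^K$ is safe, then $A_0,\dots,A_{N'}$ are safe by (4). Every $A_j$ is then safe by (2), and every $\mathcal P^j$ is safe by (3). So $\mathcal P$ is safe. The converse is immediate. Neither search used the values of the parameters or imports. ∎

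**Corollary 1 (Weakest Preconditions).** *For a program as in Theorem 2 without imports, one can compute a quantifier-free formula $\varphi(\tilde p)$ that holds exactly for the safe parameter values. Safety for given parameter values and safety for all parameter values are both decidable.*

*Proof.* The patterns in $\Gamma(\mathcal P^K)$ are single roots. Thus $\varphi$ is a conjunction of implications $\tilde p\equiv\tilde\rho\pmod\mu\Rightarrow f(\tilde p)=0$. Such an implication is valid exactly when $f$ is the zero polynomial. ∎

For a program with imports, $\Gamma(\mathcal P^K)$ is a finite and exact specification of the layers with which it may be linked. It is computed before those layers are known.

## 5 Limits of Exact Inference

The programs in this section have no parameters or imports. Put $\mathsf L=\mathsf T\to\mathsf T$ and $\mathsf V=\mathsf L\to\mathsf T$.

**Layers as Registers.** We use one tag and $2r$ fields, and write a record as $(x,x')$ with $x,x'\in\mathbb Z^r$. Fix $g\ge1$; we take $g=1$ unless stated otherwise. A layer $l$ *represents* $a\in\mathbb Z^r$ if, on every $(x,x')$ with $x\in g\mathbb Z^r$, it deterministically returns $(a\odot x,0)$. Here $\odot$ is the componentwise product.

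A call of $l$ multiplies any multiple of $g$ by a chosen $a_i$. Hence, for each integer polynomial map $A:\mathbb Z^r\to\mathbb Z^r$, there is a recursion-free $\hat A:\mathsf L\to\mathsf L$ that *realizes* $A$: it deterministically turns representatives of $a$ into representatives of $A(a)$. The layer $\hat A(l)$ evaluates the monomials of $A_i(a)x_i$ by repeated calls of $l$, and combines them with $+$ and $-$.

A *two-counter machine* is a finite graph with vertices $q_0,q_f$ and edges labelled $\mathsf{inc}_i$, $\mathsf{dec}_i$ or $\mathsf{zero}_i$, for $i=1,2$. A walk from $q_0$ is *legal* if, starting from zero counters, each $\mathsf{dec}_i$ finds counter $i$ positive and each $\mathsf{zero}_i$ finds it zero. It is undecidable whether some legal walk reaches $q_f$ [16].

### 5.1 The Types of Recursive Functions

Interpret the labels, and one further symbol $\beta$, as polynomial maps on $(c_1,c_2,e,u)\in\mathbb Z^4$:

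$$
\begin{aligned}
\mathsf{inc}_i&:\ c_i:=c_i+1, &\qquad \mathsf{dec}_i&:\ (c_i,u):=(c_i-1,\ uc_i),\\
\mathsf{zero}_i&:\ (c_i,e):=(0,\ e+c_i), & \beta&:\ (e,u):=(e-1,\ u(e-1)).
\end{aligned}
$$

The next lemma adapts the counter witness of Boiret, Piórkowski and Schmude [2].

**Lemma 5.** *A walk with labels $\alpha_1,\dots,\alpha_n$ is legal if and only if the last component of $(\beta^n\circ\alpha_n\circ\dots\circ\alpha_1)(0,0,0,1)$ is nonzero.*

**Lemma 6.** *Let $\tau$ be a function type that is neither a producer type nor a consumer type. For some $\sigma\in\{\mathsf L\to\mathsf L,\ \mathsf T\to\mathsf V,\ \mathsf V\to\mathsf T\}$, programs with recursion only at $\sigma$ translate effectively into programs with recursion only at $\tau$. The translation preserves safety and failure, and adds no size operations.*

**Theorem 3 (Classification of Types).** *Fix a tame library and a set $\mathcal T$ of function types. Safety is decidable for graded programs whose recursive functions have types in $\mathcal T$ if and only if every member of $\mathcal T$ is a producer type or a consumer type.*

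*Proof.* Sufficiency is Corollary 1. For necessity, it is enough to treat the three types of Lemma 6, using only $+$, $-$ and $\mathsf{check}$.

Take $r=4$, and let $l_0$ represent $(0,0,0,1)$. Let $\mathsf{test}(l)$ call $l$ on the all-ones record and check that field 4 is zero. Below, $[M]_{\psi}$ stands for $M$ if the condition $\psi$ holds and for $\mathsf{stop}$ otherwise. An empty choice is $\mathsf{stop}$.

*Type $\mathsf L\to\mathsf L$.* Use the main term $\mathsf{test}(F_{q_0}(l_0))$ and the equations

$$
F_q(l)=[l]_{q=q_f}\ \oplus\bigoplus_{q\xrightarrow{\alpha}q'}\hat\beta\big(F_{q'}(\hat\alpha(l))\big).
$$

The runs that reach the test correspond to the walks from $q_0$ to $q_f$. The tested layer represents the vector of Lemma 5, and no other step can fail. So the program fails exactly when a legal walk reaches $q_f$.

For the other two types, we pack a layer and a record into one layer. With $\pi_1,\pi_2$ selecting the halves of a record, define

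$$
\begin{aligned}
\mathsf{from}(\kappa)&=\lambda l.\lambda x.\ \kappa\big(\lambda s.\,(\pi_1l(s),\ \pi_1x)\big),\\
\mathsf{to}(\theta)&=\lambda m.\ \theta\big(\lambda s.\,(\pi_1m(s),0)\big)\big((\pi_2m(0),0)\big),\\
\mathsf{wrap}_\alpha(\kappa)&=\mathsf{to}\big(\lambda l.\ \hat\beta(\mathsf{from}(\kappa)(\hat\alpha(l)))\big),
\end{aligned}
$$

where $\kappa:\mathsf V$ and $\theta:\mathsf L\to\mathsf L$. If $\theta$ realizes $A$, then so does $\mathsf{from}(\mathsf{to}(\theta))$. Hence, if $\mathsf{from}(\kappa)$ realizes $A$, then $\mathsf{from}(\mathsf{wrap}_\alpha(\kappa))$ realizes $\beta\circ A\circ\alpha$.

*Type $\mathsf T\to\mathsf V$.* Use the main term $\mathsf{test}(\mathsf{from}(G_{q_0}(0))(l_0))$ and

$$
G_q(x)=[\mathsf{to}(\mathrm{id})]_{q=q_f}\ \oplus\bigoplus_{q\xrightarrow{\alpha}q'}\mathsf{wrap}_\alpha(G_{q'}(x)).
$$

*Type $\mathsf V\to\mathsf T$.* Follow the edges backwards, with the main term $H_{q_f}(\mathsf{to}(\mathrm{id}))$ and

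$$
H_q(\kappa)=[\mathsf{test}(\mathsf{from}(\kappa)(l_0))]_{q=q_0}\ \oplus\bigoplus_{q'\xrightarrow{\alpha}q}H_{q'}(\mathsf{wrap}_\alpha(\kappa)).
$$

Both programs test the same vectors as the first one. ∎

### 5.2 The Size Operations

**Theorem 4 (Classification of Operations).** *Fix a library whose operations have Presburger-definable graphs. Safety is decidable for producer–consumer programs over this library if and only if every operation in it is affinely tame.*

*Proof.* Sufficiency is Corollary 1. For necessity, let $f:\mathbb Z^n\rightharpoonup\mathbb Z$ be an operation that is not affinely tame. By [7], its graph $S$ is a finite union of *linear sets* $b+\mathbb Nv_1+\dots+\mathbb Nv_m$.

We use consumers $R_q:\mathsf L\to\mathsf T$, one for each vertex of a control graph. A call $R_q(l)$ chooses an outgoing edge, updates the represented registers, and makes a tail call. At a final vertex it may instead perform a final action. Only the final action will be able to fail.

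*Case 1: for one of the linear sets, some $a=b+\sum_in_iv_i$ with $n_i\in\mathbb Z$ lies outside $S$.*

Put $v=(\max_i|n_i|)\sum_iv_i$. Then $a+tv\in S$ for all integers $t\ge1$, but not for $t=0$.

Given an integer polynomial $\Delta$, let the program choose a register vector $\tilde c$ by increments and decrements. The final action reads off $t=\Delta(\tilde c)^2$, computes $(\tilde x,y)=a+tv$, and evaluates $\mathsf{check}(f(\tilde x)-y,0)$. The program fails exactly when $\Delta$ has an integer zero, which is undecidable [15].

*Case 2: otherwise.*

Now $S$ is a finite union of cosets of subgroups. Since $S$ is a graph, each coset has the form

$$
\{(\tilde b+x,\ c+\lambda(x))\mid x\in\Lambda\}
$$

for a subgroup $\Lambda\subseteq\mathbb Z^n$ and a homomorphism $\lambda:\Lambda\to\mathbb Z$. By the Smith normal form, $\mathbb Z^n$ has a basis $e_1,\dots,e_n$ such that $\Lambda$ has a basis $\delta_1e_1,\dots,\delta_me_m$ with $\delta_i>0$. Membership in $\tilde b+\Lambda$ is thus a conjunction of affine equations and congruences.

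If $\delta_i$ divides $\lambda(\delta_ie_i)$ for every $i$, then $f$ agrees with an integer affine map on $\tilde b+\Lambda$. This cannot hold for all the cosets, because $f$ is not affinely tame. Choose a coset and an $i$ for which $\delta=\delta_i$ does not divide $\varepsilon=\lambda(\delta e_i)$.

Write $g=\gcd(\delta,\varepsilon)=\xi\delta+\eta\varepsilon$ and $d=\delta/g\ge2$. Define

$$
\mathsf{div}(t)=\xi t+\eta\,\big(f(\tilde b+te_i)-c\big),\qquad
\mathsf{quot}(t)=\mathsf{check}\big(d\cdot\mathsf{div}(t)-t,\ \mathsf{div}(t)\big).
$$

For $t=\delta s$ we have $\mathsf{div}(t)=gs=t/d$. So $\mathsf{quot}$ succeeds on all multiples of $gd$, and it returns $t/d$ whenever it succeeds.

We simulate a two-counter machine with registers $y_1,z_1,y_2,z_2,u$, all initially 1:

$$
\mathsf{inc}_i:\ z_i:=dz_i,\qquad
\mathsf{zero}_i:\ u:=uz_i,\qquad
\mathsf{dec}_i:\ (y_i,z_i):=\Big(y_i(y_i-z_i),\ \frac{z_i(y_i-z_i)}{d}\Big).
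$$

Until counter $i$ is decremented at zero, $y_i$ is coprime to $d$ and $z_i=d^{c_i}y_i$, where $c_i$ is the value of the counter. From then on, $y_i=z_i=0$. In either situation $d$ divides $z_i(y_i-z_i)$.

We represent the registers with the present value of $g$. The division is implemented by applying $\mathsf{quot}$ to the corresponding output field of the layer. That field is always a multiple of $gd$, so this never fails.

Let $w=uy_1y_2$. After a legal walk, $w$ is coprime to $d$. After an illegal walk, $d$ divides $w$: the first illegal step either sets some $y_i$ to zero or multiplies $u$ by a multiple of $d$, and both effects persist.

Choose $j$ with $d^j>g$. The final action computes $gw^j$ and applies $\mathsf{quot}$ to it $j$ times. After an illegal walk, every application succeeds. After a legal walk, success would imply $d^j\mid g$, which is false. So the program fails exactly when a legal walk reaches $q_f$. ∎

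Broadcasting, remainders by constants, and assertions of divisibility by constants are affinely tame. Floor division by 2, exact division by 2, $\max(x,0)$, and the assertions $x\ge0$ and $x\ne0$ are not. Indeed, an affinely tame function of one variable is glued from finitely many points and two-sided arithmetic progressions, with an integer slope on each progression.

### 5.3 Discussions

**Conditions on Parameters.** A test that depends only on parameters is handled by computing one precondition for each truth value. Likewise, a quotient of two parameters can be made a fresh parameter and substituted back afterwards. Both steps are exact, since Corollary 1 is exact for every valuation. Thus strides and branches are supported when they act directly on the input sizes.

**The Remaining Restrictions.** Each restriction of Section 2 is needed already for recursion at $\mathsf T\to\mathsf T$. Branching on sizes gives counter machines directly. With ungraded products, the functions $F_q$ of Theorem 3 can operate on records instead of layers.

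With unbounded rank, encode the counter values as the shapes $[2;1;\dots;1]$ and $[3;1;\dots;1]$, with one trailing 1 per unit. An increment appends 1. A decrement prepends 1 and drops the last size. A zero test keeps only the last size. An illegal step then erases the marker 2 or 3 for good. Broadcasting the two last sizes at $q_f$ fails exactly after a legal walk that ends with zero counters, and the existence of such a walk is undecidable.

**Cost.** We give no complexity bound and have not implemented the algorithm. The consumers $R_q$ simulate polynomial automata, whose zeroness problem is not primitive recursive [1], so the worst case is necessarily expensive. An interrupted search is still useful, because a failure found in any unrolling is a failure of the program.

## 6 Related Work

**Tensor Shape Checking.** The closest work is GraTen [8]. It accepts a richer shape language than ours, including division and unbounded rank, and does not claim complete inference. PyTea [11] and Tensors Fitting Perfectly [19] use symbolic execution and treat loops heuristically. Theorem 2 gives a class for which bounded exploration is complete. Suwa and Igarashi [23] use staging to check shapes at compile time. Kurashige, Lehmann and Jhala [13] synthesize refinement contracts by combining predicate abstraction with quantifier elimination.

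**Exact Analysis of Equalities.** Exact analysis of affine equalities goes back to Karr [12], and Müller-Olm and Seidl extended it to first-order recursion [18]. Hilbert's basis theorem underlies decision procedures for polynomial flow graphs [17], polynomial automata [1] and tree transducers [21]. For higher-order recursion, Ciobanu and Zetzsche [3] compute the affine relations among letter counts of order-2 word languages. These models have neither the case distinctions of broadcasting nor call-by-value closures that are both produced and consumed by recursion. To our knowledge, Theorem 2 and the two classifications are new.

**Proof Techniques.** Lemma 3 follows the leading-monomial method for equivariant ideals, due to Cohen [4] and developed in [5,6,10]. Lemma 4 is a form of the CIU theorem of Mason and Talcott [14]. Step 2 of Theorem 2 is a form of $k$-induction [22], which Theorem 1 makes complete.

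Undecidability at sufficiently high types was to be expected. The product $\prod_j(e-j)$ behind Lemma 5 comes from [2], and Xiao and Sun [24] use it to prove that equivalence of recursion schemes is undecidable. Replacing zero tests by resets, checked later with a stack, follows Schmitz and Zetzsche [20]. Theorem 3 adds the exact list of types at which undecidability occurs.

## 7 Conclusion and Future Work

For bounded ranks, size-independent control, and graded tame arithmetic, weakest shape preconditions can be inferred for all producer–consumer programs. Branches, recursion and higher-order layers therefore do not by themselves force inference to be best-effort. Any other recursion type does, and so does any Presburger-definable operation that is not affinely tame.

Two directions remain.

- *Restricted strides.* Theorem 4 excludes unrestricted division. A discipline that keeps spatial sizes apart from other sizes might admit it.
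- *Integration with gradual checking.* A checker could run the search of Theorem 2 under a time limit, and insert assertions only where the search does not finish.

## A Complete Proofs

### A.1 Properties of Traces and Tests

**Proof of Lemma 1.** Choose any case for each operation in the trace. Substitution turns every size subexpression $e$ into an integer polynomial in the inputs. By induction and gradedness, its weighted degree is at most $\deg e\le D$. Since all weights are positive, its total degree is also at most $D$.

Let $D'\ge1$ bound the degrees of the library's polynomials, and let $s\ge1$ bound the number of cases per operation. All guard polynomials that arise lie in the rational vector space $W$ of polynomials of degree at most $DD'$ in $kn$ variables. Put $m=\dim W$.

Fix a residue class of the inputs modulo $\mu$. We process the operations in evaluation order and maintain a list of *branches* $(U,\sigma)$. Here $U$ is a subspace of $W$, and $\sigma$ assigns an integer polynomial to each size computed so far. For inputs in the fixed class, the invariant is:

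- the operations so far are all defined exactly when the input is a zero of $U$ for some branch;
- for every such branch, $\sigma$ gives the computed values.

Initially there is one branch, with $U=0$. At the next operation, treat each branch separately. Substitute $\sigma$ into the cases of the operation. Each congruence has a constant truth value on the residue class, so delete the cases with a false congruence.

If all equations of some remaining case lie in $U$, that case applies at every zero of $U$ in the class. Keep the branch and extend $\sigma$ by the result of that case. Otherwise, replace the branch by one branch for each remaining case, adding its equations to $U$ and its result to $\sigma$. Both steps preserve the invariant, because every applicable case gives the value of the operation.

In the second step, at most $s$ branches replace one, and each has a strictly larger subspace. Hence the sum of $s^{m-\dim U}$ over all branches never increases. There are therefore at most $s^m$ branches.

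Each final branch yields one case. Its guard consists of the congruences defining the residue class and at most $m$ integer equations spanning $U$. Over all classes, there are at most $\mu^{kn}s^m$ cases. ∎

**Proof of Lemma 2.** Reduce $M$ symbolically, treating each $z_i$ as an *opaque* function, and build a pattern along the way. Initially the pattern is a root with one child for each $z_i$. Each opaque function is attached to a node and remembers the arguments supplied along the branch of that node.

When an opaque function is applied to records with tags $\tilde q$, give its node a fresh child $\nu$, labelled with $\tilde q$ and any outcome allowed by the type. Log a *call step* $\tilde y:=[\nu](\tilde a)$, where $\tilde a$ lists all argument fields on the branch. If the outcome is $q$, continue with $\langle q;\tilde y\rangle$. If it is $\mathsf{fun}$, continue with an opaque function attached to $\nu$. If it is $\mathsf{cut}$, end the path. Finally, complete all labels with arbitrary residues modulo $\mu$.

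As far as control is concerned, an opaque function behaves like a recursion-free function that chooses its outcome. So there are finitely many such *opaque paths*, and they can be enumerated.

The $v_i$, and the functions they return, take only records as arguments. A call of one of them therefore never runs code supplied by $M$. The part of a path of $[\tilde v/\tilde z]M$ spent inside such a call is, up to the substitution of its inputs, a path of that call alone. It thus selects a child in the table.

Cutting out these parts gives an opaque path, with pattern $t$, and a homomorphism $h:t\to\mathrm{tab}(\tilde p,\tilde v)$. Conversely, any such pair can be spliced into a path of $[\tilde v/\tilde z]M$. The spliced trace is defined exactly when the opaque trace is defined with $[\nu]$ read as $[h\nu]$. Here $[h\nu]$ reruns the traces of its ancestors, which is harmless, since they have already been run on the same arguments.

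It remains to express definedness by polynomials. A *selection* chooses a case for each operation in the opaque trace. For each call step, it chooses one of the cases in the fixed format, with the variables of $\nu$ as coefficients. By substitution, a selection yields finitely many equations and congruences with integer coefficients in the variables of $t$.

For the codes of an actual table, the trace is defined exactly when some selection satisfies all its guards. If the trace is defined, select an applicable case at every step. Conversely, if all selected guards hold, induction along the trace shows that each step is defined and has the selected value.

The labels of $t$ determine the truth of the congruences, so discard the selections with a false one. What remains is a disjunction of finite systems of equations $S_1,\dots,S_m$. It holds exactly when all products $f_1\cdots f_m$ with $f_i\in S_i$ vanish, where the empty product is 1. Let $\Gamma(M)$ consist of the tests $(t,f_1\cdots f_m)$, over all opaque paths. ∎

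**Proof of Lemma 3.** Suppose that no $(t_j,f_j)$ is derivable from its predecessors. Let $I_j(t)\subseteq\mathbb Q[t]$ be the ideal generated by the images of the $f_i$ with $i<j$. Then $f_j\notin I_j(t_j)$, and every homomorphism $t\to t'$ maps $I_j(t)$ into $I_j(t')$.

Order the siblings in each $t_j$. Order its variables by the preorder traversal of the nodes, and then by their position within a node. Use the resulting lexicographic monomial order.

Choose $g_j\in f_j+I_j(t_j)$ with least leading monomial $m_j$. This is possible because the coset does not contain zero. No leading monomial of a nonzero element of $I_j(t_j)$ divides $m_j$, since otherwise $g_j$ could be reduced further.

Add to the label of each node of $t_j$ the vector in $\mathbb N^\ell$ of the exponents of its variables in $m_j$. Compare the old labels by equality and the vectors componentwise. By Dickson's lemma this is a well-quasi-order.

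Higman's lemma [9] states that finite sequences over a well-quasi-order are well-quasi-ordered by embedding. Applying it once for each level of the trees gives $i<j$ and an injective homomorphism $h:t_i\to t_j$ that preserves the sibling order and satisfies $h(m_i)\mid m_j$.

This $h$ preserves the order of variables, so $h(m_i)$ is the leading monomial of $h(g_i)$. But $g_i\in I_j(t_i)$, and hence $h(g_i)\in I_j(t_j)$. This contradicts the choice of $m_j$. ∎

### A.2 The Context Lemma

**Proof of Lemma 4.** Let $u=\lambda\tilde x.M_u$. We show that failure of $[u/z]M$ implies failure of $[u'/z]M$, by induction on the length of the failing run.

If $M$ is not of the form $E[z(\tilde v)]$, the first step does not depend on the value of $z$. The same step is available with $u'$. Either it produces $\mathsf{error}$, or the induction hypothesis applies to the reduct.

Otherwise, let $M'=E[[\tilde v/\tilde x]M_u]$. The term $[u/z]M'$ fails in fewer steps, so $[u'/z]M'$ fails. Write $E'$ and $\tilde v'$ for $E$ and $\tilde v$ with $u'$ substituted for $z$. Then $E'[u(\tilde v')]$ reduces to $[u'/z]M'$, and so it fails. By the assumption, $E'[u'(\tilde v')]$ fails too. This term is $[u'/z]M$. ∎

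### A.3 Properties of the Reductions

**Proof of Lemma 5.** The map $\beta^n$ multiplies $u$ by $\prod_{j=1}^n(e-j)$. After a legal walk we have $u\ne0$ and $e=0$, so the result is nonzero.

Conversely, suppose that the result is nonzero. Then no decrement was applied to a zero register. Hence $c_1,c_2,e$ stayed nonnegative during the walk, with sum at most $n$. Since $e\notin\{1,\dots,n\}$, we get $e=0$. So every zero test found its register zero, and the walk is legal. ∎

**Proof of Lemma 6.** Write $\simeq$ for the equivalence induced by $\preceq$. It validates the usual call-by-value $\beta$, $\eta$ and let laws. Write $\sigma\lhd\tau$ if there are recursion-free $\mathsf{in}:\sigma\to\tau$ and $\mathsf{out}:\tau\to\sigma$ such that $\mathsf{in}$ returns a value immediately and $\mathsf{out}\circ\mathsf{in}\simeq\mathrm{id}$.

Every type has a default value $0$, namely a zero record or a constant function. The relation $\lhd$ is reflexive and satisfies two rules.

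(R1) If $\sigma\lhd\tau$, then $\sigma\lhd(\tilde\rho\to\tau)$. Use $v\mapsto\lambda\tilde x.\mathsf{in}(v)$ and $g\mapsto\mathsf{out}(g(\tilde0))$.

(R2) If $\sigma\lhd\rho_i$ and $\sigma'\lhd\tau'$, then $(\sigma\to\sigma')\lhd(\tilde\rho\to\tau')$. Use

$$
\mathsf{In}(f)=\lambda\tilde x.\ \mathsf{in}'(f(\mathsf{out}(x_i))),\qquad
\mathsf{Out}(g)=\lambda x.\ \mathsf{out}'(g(0,\dots,\mathsf{in}(x),\dots,0)).
$$

By (R1), $\mathsf T\lhd\rho$ for every type $\rho$. By (R2), $\mathsf L\lhd\rho$ for every function type $\rho$. Also $\mathsf V\lhd\rho$ whenever $\rho$ is not first-order: use (R2) if $\rho$ has an argument of function type, and otherwise use (R1) and induction.

Now let $\tau=\tilde\rho\to\tau'$ be neither a producer type nor a consumer type.

- If some $\rho_i$ is not first-order, then $(\mathsf V\to\mathsf T)\lhd\tau$.
- If $\tau'$ is not first-order, then $(\mathsf T\to\mathsf V)\lhd\tau$.
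- Otherwise, both $\tau'$ and some $\rho_i$ are function types, so $(\mathsf L\to\mathsf L)\lhd\tau$.

In each case the last rule used is (R2). Replace each equation $F=v_F$ by $F'=\mathsf{In}([\mathsf{Out}(\tilde F')/\tilde F]v_F)$, and substitute $\mathsf{Out}(\tilde F')$ for $\tilde F$ in the main term. Since $\mathsf{Out}(\bot)\simeq\bot$ and $\mathsf{Out}(\mathsf{In}(v))\simeq v$, induction on $j$ gives $\mathsf{Out}(F'^{\,j})\simeq F^j$. So the $j$-th unrollings of the two programs fail together for every $j$, and hence so do the programs. ∎
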